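# Minimax rates for innovation densities of moving average processes of growing order

Claude

*Autonomous unpublished manuscript*

For an invertible moving average process of fixed order, a Lipschitz innovation density can be estimated as fast as if the innovations were observed. We determine how large the order $q$ may become, and what happens beyond that point. We assume that the moving average polynomial is uniformly bounded and bounded away from zero on the unit disk, that the innovations have an exponential moment, and that $q\asymp n^\beta$ with $0<\beta<1$. For densities of smoothness $s\ge1$, the minimax rate in $L_1$ and $L_2$ is $n^{-s/(2s+1)}+(q/n)^{1/2}$. If the innovations have mean zero, it is $n^{-s/(2s+1)}$ for $\beta\le(2s-1)/(2s+1)$ and $(q/(n\log n))^{s/2}$ for larger $\beta$. For mean zero, $1/2<s<1$ and $\beta<1/2$, we find the $L_2$-rate up to logarithms. With mean zero, the critical order is therefore not monotone in $s$. Over $s>1/2$ it is smallest, namely $n^{1/3}$, for Lipschitz densities.

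*AMS subject classifications.* 62G07, 62C20, 62M10.

*Key words and phrases.* Residuals, minimax lower bound, high-dimensional nuisance parameter, bias reduction, deconvolution.

## 1. Introduction

Error densities in regression and time series models are usually estimated from residuals, and in many models this does not affect the rate of convergence. See Liebscher (1999) for autoregression and Efromovich (2005) for nonparametric regression. For moving average processes of fixed order, Schick and Wefelmeyer (2004, Section 2) show that residual-based kernel estimators have the $L_p$-rate $n^{-1/3}$, $p=1,2$, if the innovation density is $L_p$-Lipschitz. The rate is $n^{-2/5}$ if its derivative is $L_p$-Lipschitz. These are the rates for independent observations, and they underlie the results of that paper on the stationary density. The innovations there need not be centered.

Less is known when the number $q$ of parameters grows. In linear regression, the residual empirical process changes its behavior once $q^2/n$ no longer tends to zero; see Portnoy (1986) and Mammen (1996). For $q$ proportional to $n$, El Karoui and Purdom (2018) propose removing a normal component from the residuals by deconvolution. Residuals of linear processes of infinite order are studied by Robinson (1987) and Kreiss (1991). Closest to our problem is Schick and Wefelmeyer (2007). They fit an autoregression of growing order $m$ to a fixed linear process and bound the $L_2$-error of a kernel estimator with bandwidth $b$. For least squares their bound contains the additional term $m^2n^{-1}b^{-5/2}$. These results concern particular procedures. We know of no earlier lower bound showing which part of such a loss is unavoidable.

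Here we observe $X_1,\dots,X_n$ from

$$X_t=\varepsilon_t+\vartheta_1\varepsilon_{t-1}+\dots+\vartheta_q\varepsilon_{t-q},$$

where the innovations are independent with density $f$ and mean $\mu$. Throughout, $1\le q\le n^{1-\delta}$ for some fixed $\delta>0$, and

$$\sigma=(q/n)^{1/2}.$$

Write $\vartheta(z)=1+\sum_i\vartheta_iz^i$. Let $\Theta_q$ be the set of $\vartheta\in\mathbb R^q$ with $1/B\le|\vartheta(z)|\le B$ for $|z|\le1$. Coefficients may vanish, so the models increase with $q$.

For $p\in\{1,2\}$, $s>0$ and $m=\lceil s\rceil-1$, let $\mathcal F_{s,p}$ consist of the densities with $m$ weak derivatives such that

$$\int e^{|x|}f(x)\,dx\le B,\qquad \max_{0\le i\le m}\|f^{(i)}\|_p\le B,\qquad \|f^{(m)}(\cdot+t)-f^{(m)}\|_p\le B|t|^{s-m}\quad(t\in\mathbb R).$$

The constant $B$ is fixed and sufficiently large, depending on $s$. The two smoothness conditions above correspond to $s=1$ and $s=2$. For $s\ge1$ all members are $L_p$-Lipschitz with constant $B$. We call $\Theta_q\times\mathcal F_{s,p}$ the *full model* and its submodel with $\mu=0$ the *centered model*.

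A sequence $r_n$ is an *upper rate* if some estimator satisfies $\|\hat f-f\|_p=O_p(r_n)$ uniformly over the model. It is a *lower rate* if, for some $c>0$,

$$\liminf_n\ \inf_{\hat f}\ \sup_{\vartheta,f}P(\|\hat f-f\|_p\ge cr_n)>0.$$

It is the *minimax rate* if it is both.

Let $s\ge1$. We show that the minimax rate in the full model is

$$n^{-s/(2s+1)}+(q/n)^{1/2}.\tag{1.1}$$

Hence the rate $n^{-1/3}$ of Schick and Wefelmeyer (2004) can be kept if and only if $q=O(n^{1/3})$, and their rate $n^{-2/5}$ if and only if $q=O(n^{1/5})$. The second term in (1.1) comes from the unknown mean. In the centered model, for $q\asymp n^\beta$, the minimax rate is

$$\begin{cases}n^{-s/(2s+1)},&0<\beta\le\beta_s,\\[4pt] \Big(\dfrac{q}{n\log n}\Big)^{s/2},&\beta_s<\beta<1,\end{cases}\qquad\text{where }\beta_s=\frac{2s-1}{2s+1}.\tag{1.2}$$

For $s>3/2$ the critical order exceeds $n^{1/2}$. One may read (1.2) as saying that the unknown coefficients cost as much as normal measurement errors with standard deviation $\sigma$; compare Fan (1992). This interpretation fails for rougher densities. For $1/2<s<1$ and $p=2$ the critical exponent, disregarding logarithmic factors in the rate, is $1/(2s+1)$. This is again larger than $1/3$.

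Section 2 contains the lower bounds. We hide a periodic perturbation of $f$ behind random coefficients, an idea also found in the continuous learning with errors problem of Bruna, Regev, Song and Tang (2021). The proof exchanges the innovations one at a time, as in Lindeberg's method. Each exchange is controlled by moving the coefficient vector into the complex domain, in a direction that depends on the data.

In Section 3 we construct nearly unbiased estimators of the inverse filter. They use Taylor expansions and sample splitting, as in Ibragimov, Nemirovskii and Khas'minskii (1986) and Koltchinskii and Li (2023). In Section 4 we combine them with the Poisson estimator of an exponential, see Beskos, Papaspiliopoulos, Roberts and Fearnhead (2006), and obtain (1.1) and (1.2). Section 5 treats $1/2<s<1$ by a variant of minimum entropy deconvolution; see Donoho (1981).

Constants $c,C$ may depend on $s,B,\delta$. All bounds are uniform over the model and are meant for large $n$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Integrals and norms of periodic functions refer to normalized Lebesgue measure on the circle.

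A trigonometric polynomial $\xi$ of degree at most $m$, where $m\ge1$, satisfies Bernstein's inequality $\|\xi'\|_\infty\le m\|\xi\|_\infty$. Consequently $\|\xi\|_\infty$ is at most twice the maximum of $|\xi|$ over $Cm$ equally spaced points, and

$$\|\xi\|_\infty^r\le C_r\,m\|\xi\|_r^r.\tag{1.3}$$

## 2. Lower bounds

**THEOREM 1.** *Let $p\in\{1,2\}$ and $s>0$.*

(a) *The sequence $n^{-s/(2s+1)}$ is a lower rate in the centered model.*

(b) *If $q\ge n^\delta$, then $(q/(n\log n))^{\max(s,1)/2}$ is a lower rate in the centered model.*

(c) *The sequence $(q/n)^{1/2}$ is a lower rate in the full model.*

The main assertion is (b), and we prepare it with three lemmas. Let $f_0$ be the standard normal density. For a large constant $M$ put

$$T=\frac{M(\log n)^{1/2}}{\sigma},\qquad a=T^{-\max(s,1)},\qquad f_1(x)=f_0(x)\,\frac{1+a\cos Tx}{1+ae^{-T^2/2}}.$$

Both densities are symmetric and extend to entire functions.

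**LEMMA 1.** *There is an absolute constant $C_0$ such that*

$$\int|f_1(x+i\eta)|\,dx\le\exp(C_0\eta^2),\qquad |\eta|\le1/T.$$

PROOF. We have $|f_0(x+i\eta)|=f_0(x)e^{\eta^2/2}$. The real part of $1+a\cos T(x+i\eta)$ is at least $1/2$. Its modulus is therefore at most

$$1+a\cos(Tx)\cosh(T\eta)+a^2\sinh^2(T\eta).$$

The integral of this expression against $f_0$ is at most

$$1+ae^{-T^2/2}+C\eta^2\big(aT^2e^{-T^2/2}+a^2T^2\big).$$

The result follows from $aT\le1$. □

We first work with an autoregression, because its residuals are linear in the coefficients. Put $\rho=\sigma\log n$, fix an integer $k\ge1$ with $n\rho^{k+1}\to0$, and let $d=\lfloor q/k\rfloor$. For $b\in\mathbb R^d$ write $b(z)=\sum_{l=1}^db_lz^l$ and $\|b\|_*=\sup_{|z|\le1}|b(z)|$. Start from independent standard normal $Y_{1-d},\dots,Y_0$ and set

$$Y_t=b^\top\mathbf Y_t+\varepsilon_t,\qquad \mathbf Y_t=(Y_{t-1},\dots,Y_{t-d})^\top,\qquad t=1,\dots,2n.$$

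For $j=0,\dots,2n$, suppose the innovations have density $f_0$ up to time $j$ and density $f_1$ afterwards. Then $Y=(Y_{1-d},\dots,Y_{2n})$ has density

$$L_j(b,y)=\prod_{t\le0}f_0(y_t)\prod_{1\le t\le j}f_0(e_t)\prod_{t>j}f_1(e_t),\qquad e_t=y_t-b^\top\mathbf y_t.$$

Let $G$ be the set of $y$ such that

$$\max_{1\le t,u\le2n}\big|\mathbf y_t^\top\mathbf y_u-d\,\mathbf 1[t=u]\big|\le\frac d{\log^2n},\qquad \Big\|\sum_{t=1}^{2n}\mathbf y_t\mathbf y_t^\top\Big\|\le10n.\tag{2.1}$$

**LEMMA 2.** *If $q\ge n^\delta$, then $\int_{G^c}L_j(b,y)\,dy$ is negligible, uniformly in $j$ and $\|b\|_*\le\rho$.*

PROOF. We use the Hanson–Wright inequality; see Rudelson and Vershynin (2013). It says that a vector $\xi$ of independent, centered, uniformly subgaussian variables satisfies

$$P\big(|\xi^\top Q\xi-E\xi^\top Q\xi|>x\big)\le2\exp\big(-c\min(x^2/\|Q\|_F^2,\ x/\|Q\|)\big).$$

We can write $Y=(I-Q_0)^{-1}\xi$ for such a vector and a matrix with $\|Q_0\|\le\rho$. The inequality therefore holds for $Y$ as well. Moreover $\|\operatorname{Cov}Y-I\|\le C\rho$.

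The form $\mathbf Y_t^\top\mathbf Y_u$ has mean $d\,\mathbf 1[t=u]+O(d\rho)$, operator norm at most one, and squared Frobenius norm at most $d$. So the first condition in (2.1) fails with probability at most $Cn^2\exp(-cd/\log^4n)$.

For the second condition let $\mathcal I(\omega)=|\sum_tY_te^{it\omega}|^2$. Let $\Phi_m\ge0$ be the Fejér kernel, with Fourier coefficients $(1-|h|/m)_+$. Convolution with $2\Phi_{2d}-\Phi_d$ reproduces trigonometric polynomials of degree at most $d$. Thus for every unit vector $v\in\mathbb R^d$,

$$\sum_t(v^\top\mathbf Y_t)^2\le\int|v(e^{i\cdot})|^2\,\mathcal I\le2\|\Phi_{2d}*\mathcal I\|_\infty.$$

For fixed $\omega$, $\Phi_{2d}*\mathcal I(\omega)$ is a nonnegative quadratic form in $Y$ with trace $2n+d$ and operator norm at most $2d$. It exceeds $5n/2$ with probability at most $2e^{-cn/d}$. Apply this on a grid of $Cd$ points. □

Let $w$ be the $N(0,I_d/n)$ density, and put

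$$\chi(b)=\min\{1,(2-2\|b\|_*/\rho)_+\},\qquad \bar L_j(y)=\int\chi(b)w(b)L_j(b,y)\,db.$$

Under $w$, the real and imaginary parts of $b(e^{i\omega})$ are normal with variance at most $\sigma^2$. A grid argument shows that $\{\|b\|_*\ge\rho/2\}$ has negligible probability. In particular $\int\chi w\to1$.

**LEMMA 3.** *If $q\ge n^\delta$ and $M$ is large enough, then $\int|\bar L_0-\bar L_{2n}|\,dy\to0$.*

PROOF. Fix $j\ge1$. The definition of $f_1$ gives

$$\int|\bar L_{j-1}-\bar L_j|\,dy\le e^{-T^2/2}+\int\Big|\int\chi(b)H(b,y)\,db\Big|\,dy,\tag{2.2}$$

where

$$H(b,y)=w(b)L_j(b,y)e^{iTe_j}.$$

By Lemma 2 the contribution of $G^c$ is negligible.

The function $H$ is entire in $b$. Put $v=\mathbf y_j/|\mathbf y_j|^2$ and $\bar\eta=10T^{-1}\log n$, and let $0\le\eta\le\bar\eta$. Replacing $b$ by $b-i\eta v$ changes $e_t$ into $e_t+i\eta_t$, where $\eta_t=\eta v^\top\mathbf y_t$. On $G$,

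$$\eta_j=\eta,\qquad \max_{t\ne j}T|\eta_t|\le1,\qquad n\eta^2|v|^2+\sum_t\eta_t^2\le\frac{C\eta^2}{\sigma^2}\le\frac{C\log n}{M^2}.$$

The constants here do not depend on $M$. We also have $|w(b-i\eta v)|=w(b)\exp(n\eta^2|v|^2/2)$. Hence, for large $M$, real $b$ and $y\in G$,

$$|H(b-i\eta v,y)|\le n\,e^{-T\eta}w(b)\prod_{t\le0}f_0(y_t)\prod_{1\le t\le j}f_0(e_t)\prod_{t>j}g_t,$$

where

$$g_t=\mathbf 1[T|\eta_t|\le1]\,e^{-C_0\eta_t^2}\,|f_1(e_t+i\eta_t)|.$$

For $t>j$, the number $\eta_t$ depends only on the $y_u$ with $u<t$. Lemma 1 thus gives $\int g_t\,dy_t\le1$. Integrating in reverse order of time, we obtain

$$\int_G|H(b-i\eta v,y)|\,dy\le n\,e^{-T\eta}w(b).\tag{2.3}$$

The function $\chi$ is Lipschitz with compact support. For fixed $y$, differentiation in $\eta$ and integration by parts in $b$ yield

$$\int\chi H(b,y)\,db=\int\chi H(b-i\bar\eta v,y)\,db-i\int_0^{\bar\eta}\!\!\int(v^\top\nabla\chi)\,H(b-i\eta v,y)\,db\,d\eta.$$

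By (2.3), the modulus of the first term on the right has integral at most $n^{-9}$ over $G$. On $G$ we have $|v^\top\nabla\chi|\le2d^{1/2}|v|/\rho\le3/\rho$, and $\nabla\chi$ vanishes for $\|b\|_*<\rho/2$. So the second term makes a negligible contribution, again by (2.3). Thus (2.2) is $O(n^{-9})$ uniformly in $j$. Now sum over $j$. □

PROOF OF THEOREM 1. We begin with (b). The $i$-th derivative of $f_1-f_0$ has $L_p$-norm at most $C_iaT^i$. With $m=\lceil s\rceil-1$, an increment of length $t$ of its $m$-th derivative therefore has norm at most

$$CaT^m\min(1,T|t|)\le C|t|^{s-m}.$$

Since also $f_1\le2f_0$, both densities belong to $\mathcal F_{s,p}$. They have mean zero, and $\|f_1-f_0\|_p\ge ca$.

With each $b$ satisfying $\|b\|_*\le\rho$ we associate

$$\vartheta(z)=1+b(z)+\dots+b(z)^k.$$

This polynomial has degree at most $q$, and $|\vartheta(z)-1|\le2\rho$ on the unit disk. Hence $\vartheta\in\Theta_q$.

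Let $f$ be $f_0$ or $f_1$. Drive the autoregression $Y$ and the moving average $X$ by the same innovations with density $f$. Use the superscript $+$ for the coordinates $n+1,\dots,2n$. Iterating the recursion gives $Y^+=X^++R$, where $R$ is obtained by applying the filter $b(z)^{k+1}$ to $Y$. So $E|R|^2\le Cn\rho^{2k+2}$. We can write

$$X^+=Q\varepsilon^++x,\qquad Y^+=Q(\varepsilon^++r)+x,\qquad r=Q^{-1}R.$$

Here $x$ is determined at time $n$, and $Q$ is lower triangular with $\|Q^{-1}\|\le2$. Each $r_t$ is determined at time $t-1$. The map $\varepsilon^+\mapsto\varepsilon^++r$ is therefore a triangular bijection, and $\varepsilon_t+r_t$ has conditional density $f(\cdot-r_t)$ given the past.

Comparing the conditional densities one at a time, we bound the total variation distance between the laws of $X^+$ and $Y^+$ by

$$\|f'\|_1\sum_tE|r_t|\le Cn\rho^{k+1}\to0.$$

Now draw $b$ from the density proportional to $\chi w$. By Lemma 3, the resulting laws of $X^+$ under $f_0$ and $f_1$ have total variation distance tending to zero. Every estimator thus has error at least $\|f_1-f_0\|_p/2$, with probability at least $1/2-o(1)$, at some point of the centered model. This proves (b).

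Part (a) is the classical bound for independent observations, applied at $\vartheta=0$; see Tsybakov (2009, Chapter 2) for the method. One applies Fano's lemma to the densities $f_0(x)+cm^{-s}\sum_{l=0}^{m-1}\pm\psi(mx-l)$ with $m\asymp n^{1/(2s+1)}$. They have mean zero if the smooth function $\psi$, supported in $[0,1]$, satisfies $\int\psi=\int x\psi=0$.

For (c), compare $\vartheta=0$ and $N(1,1)$ innovations with $\vartheta_1=\dots=\vartheta_q=c(nq)^{-1/2}$ and $N(1/(1+c\sigma),1)$ innovations. Both processes are Gaussian with mean one. The covariance matrix $\Sigma$ of the second satisfies $\|\Sigma-I\|\le C\sigma$ and $\|\Sigma-I\|_F^2\le Cn|\vartheta|^2=Cc^2$. So the Kullback–Leibler divergence is at most $Cc^2$. The two innovation densities are at $L_p$-distance of order $c\sigma$. Take $c$ small. □

## 3. Nearly unbiased estimation of the inverse filter

Write $1/\vartheta(z)=1+\sum_{k\ge1}\alpha_kz^k$. Bernstein's inequality and the maximum principle give $|\vartheta'(z)|\le qB|z|^{q-1}$ for $|z|\ge1$. Hence $|\vartheta(z)|\ge1/(2B)$ for $|z|\le1+c/q$, and $|\alpha_k|\le Ce^{-ck/q}$. Put

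$$L=\lceil q\log^2n\rceil,\qquad \alpha=(\alpha_1,\dots,\alpha_L)^\top,\qquad \mathbf X_j=(X_{j-1},\dots,X_{j-L})^\top.$$

Then

$$\varepsilon_j=X_j+\alpha^\top\mathbf X_j+r_j,\tag{3.1}$$

where $r_j$ is a linear combination of $\varepsilon_{j-L-1},\dots,\varepsilon_{j-L-q}$ with negligible coefficients.

We shall use the inequalities of Whittle (1960). If $\xi$ has independent centered components whose moments of each order are uniformly bounded, then for $r\ge2$,

$$E|v^\top\xi|^r\le C_r|v|^r,\qquad E|\xi^\top Q\xi-E\xi^\top Q\xi|^r\le C_r\|Q\|_F^r.\tag{3.2}$$

These bounds extend to stretches of $X_t-EX_t$, which are images of such vectors under matrices of norm at most $B$.

Let $\gamma$ be the autocovariance function of the process, and put

$$S(\omega)=\sum_{|h|\le q}\gamma(h)e^{ih\omega}=\operatorname{Var}(\varepsilon_0)\,|\vartheta(e^{i\omega})|^2.$$

In the remaining sections we have $s\ge1$ or $p=2$. Then $\|f\|_2\le C$, and the innovation variance is bounded away from zero. Choose $c_0$ so that $2c_0\le S\le1/(2c_0)$ throughout the model. Let $\mathcal S$ be the convex set of even trigonometric polynomials of degree at most $q$ with values in $[c_0,1/c_0]$.

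Stretches of observations separated by $q$ unused observations are independent. Given two such stretches of length $m+q$, let $\xi_1,\dots,\xi_{m+q}$ be their difference divided by $2^{1/2}$. Set

$$\hat\gamma(h)=\frac1m\sum_{t=1}^m\xi_t\xi_{t+|h|},\qquad \hat S(\omega)=\sum_{|h|\le q}\hat\gamma(h)e^{ih\omega}.$$

We call $\hat S$ a *spectral estimator of size $m$*. It is unbiased for every value of $\mu$. By (3.2) and (1.3),

$$E\Big|\sum_{h=0}^qv_h(\hat\gamma(h)-\gamma(h))\Big|^r\le\frac{C_r|v|^r}{m^{r/2}},\qquad E\|\hat S-S\|_\infty^r\le C_r\,q\,(q/m)^{r/2}.\tag{3.3}$$

In particular, $E|\hat S(\omega)-S(\omega)|^2\le Cq/m$ for every $\omega$.

Let $\Pi$ be the projection onto the strictly positive frequencies. For $U\in\mathcal S$ put $F(U)=\exp(-\Pi\log U)$. Let $A(U)\in\mathbb R^L$ collect the Fourier coefficients of $F(U)$ with indices $1,\dots,L$. Since $\Pi\log S=\log\vartheta(e^{i\cdot})$, we have $A(S)=\alpha$. Note also that

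$$|F(U)|^2=U^{-1}\exp\int\log U\le C.\tag{3.4}$$

**LEMMA 4.** *Let $U\in\mathcal S$, and let $\xi_1,\dots,\xi_k$ be real even trigonometric polynomials of degree at most $q$. Then the $k$-th derivative of $A$ satisfies*

$$\big|D^kA(U)[\xi_1,\dots,\xi_k]\big|\le C_k\|\xi_1\|_2\prod_{i=2}^k\big(\|\xi_i\|_\infty\log n\big).$$

PROOF. For $I\subset\{1,\dots,k\}$ put $g_I=\prod_{i\in I}(\xi_i/U)$. By the chain rule,

$$D^kF(U)[\xi_1,\dots,\xi_k]=F(U)\sum_{\mathcal P}\prod_{I\in\mathcal P}(-1)^{|I|}(|I|-1)!\ \Pi g_I,$$

where $\mathcal P$ runs over the partitions of $\{1,\dots,k\}$. For the set $I$ containing 1, use $\|\Pi g_I\|_2\le\|g_I\|_2$.

For the other sets, split the Fourier series at the frequency $n^2$. The Dirichlet kernel of that length has $L_1$-norm $O(\log n)$, and the Cauchy–Schwarz inequality applies to the remaining terms. Together with Bernstein's inequality this gives

$$\|\Pi g_I\|_\infty\le C\|g_I\|_\infty\log n+n^{-1}\|g_I'\|_2\le C\log n\prod_{i\in I}\|\xi_i\|_\infty.$$

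Now use (3.4) and Parseval's identity. □

Let $\lambda=\lceil\sigma^{-1/4}\rceil$. This grows at least like a positive power of $n$. Fix an integer $K$ with $(\lambda\sigma\log n)^{K+1}=o(n^{-10})$. Cut the sample into three parts, each of length of order $n$, separated by $q$ unused observations.

From the first part compute the sample mean $\bar X$ and a spectral estimator $\tilde S$ of size of order $n$. Replace $\tilde S$ by 1 if it is not in $\mathcal S$, and put $\tilde\alpha=A(\tilde S)$. By (3.2) and (3.3) with large $r$, the event

$$\mathcal E=\big\{\|\tilde S-S\|_\infty\le\lambda^{1/4}\sigma,\ \ |\bar X-EX_0|^2\le n^{-1}\log n\big\}$$

has probability tending to one.

From the second part compute independent spectral estimators $\hat S_{li}$, for $l\le2\lambda$ and $i\le K$, of a common size of order $n/\lambda$. This is possible because $\lambda q=o(n)$. Define

$$\hat\alpha_l=\tilde\alpha+\sum_{k=1}^K\frac1{k!}D^kA(\tilde S)[\hat S_{l1}-\tilde S,\dots,\hat S_{lk}-\tilde S],\qquad l=1,\dots,2\lambda.$$

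**LEMMA 5.** *Condition on the first part and suppose $\mathcal E$ occurs. Then the vectors $\hat\alpha_l$ are independent and identically distributed. Their mean and their covariance matrix $\Gamma$ satisfy*

$$|E\hat\alpha_l-\alpha|\le n^{-10},\qquad \|\Gamma\|\le C\lambda/n,\qquad \operatorname{tr}\Gamma\le C\lambda\sigma^2.$$

PROOF. By independence and multilinearity, $E\hat\alpha_l$ is the Taylor polynomial of $A$ of degree $K$ at $\tilde S$, evaluated at $S$. Lemma 4 and the choice of $K$ give the first bound.

Fix $i$, and hold the $\hat S_{lj}$ with $j\ne i$ fixed. Then $\hat\alpha_l$ is affine in $\hat S_{li}$. By Lemma 4 and symmetry of the derivatives, its linear part, as a map from $L_2$ to $\mathbb R^L$, has norm at most

$$M_i=C\prod_{j\ne i}\big(1+\|\hat S_{lj}-\tilde S\|_\infty\log n\big).$$

The second inequality in (3.3), with large $r$, gives $EM_i^2\le C$. By the first, the conditional variance of $v^\top\hat\alpha_l$ is at most $CM_i^2|v|^2\lambda/n$. The trace of the conditional covariance matrix is at most $M_i^2E\|\hat S_{li}-S\|_2^2\le CM_i^2\lambda\sigma^2$. The Efron–Stein inequality bounds a variance by the sum over $i$ of these expected conditional variances. As $K$ is fixed, the last two bounds follow. □

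## 4. Optimal rates in $L_1$ and $L_2$

We first estimate the centered density $f^\circ=f(\cdot+\mu)$. Subtract $\bar X$ from the observations in the third part, and keep the notation $X_j$ and $\mathbf X_j$ for the results. Let $J$ be the set of $j$ for which $j-L,\dots,j$ belong to the third part. Its cardinality $N$ is of order $n$. Put

$$\tilde\varepsilon_j=X_j+\tilde\alpha^\top\mathbf X_j,\qquad Z_{jl}=(\hat\alpha_l-\tilde\alpha)^\top\mathbf X_j.$$

Each $Z_{jl}$ is a nearly unbiased estimator of the error $\Delta_j$ of the residual $\tilde\varepsilon_j$. Guided by the identity

$$e^{it\Delta}=\sum_{k\ge0}\frac{e^{-\lambda}\lambda^k}{k!}\Big(1+\frac{it\Delta}\lambda\Big)^k,\tag{4.1}$$

we define

$$\hat\phi(t)=\frac1N\sum_{j\in J}e^{it\tilde\varepsilon_j}\sum_{k=0}^{2\lambda}w_kP_{jk}(t),\qquad P_{jk}(t)=\prod_{l=1}^k\Big(1+\frac{itZ_{jl}}\lambda\Big).$$

The weights $w_k$ are proportional to $\lambda^k/k!$ and sum to one. Let $\kappa$ be an even, infinitely differentiable function that equals one near zero and vanishes outside $[-1,1]$. For a cutoff $T$, our estimator is

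$$\hat f(x)=\frac1{2\pi}\int e^{-itx}\kappa(t/T)\hat\phi(t)\,dt.$$

**THEOREM 2.** *Let $p\in\{1,2\}$, $s\ge1$ and $n^\delta\le q\le n^{1-\delta}$. There is a constant $C_1=C_1(s,B,\delta)$ such that, for $1\le T\sigma\le\log n$ and uniformly over the full model,*

$$\|\hat f-f^\circ\|_p=O_p\Big(T^{-s}+(T/n)^{1/2}\exp(C_1T^2\sigma^2)\Big).$$

PROOF. Condition on the first part and suppose $\mathcal E$ occurs. The third part is then a moving average with innovations shifted by $\bar X/\vartheta(1)$. We denote these again by $\varepsilon_j$. Let $f_*$ be their density and $\phi$ their characteristic function. Their mean is $O((n^{-1}\log n)^{1/2})$, so the Lipschitz property gives $\|f_*-f^\circ\|_p=O((T/n)^{1/2})$. We also have $|E\mathbf X_j|\le1$.

Write $E_*$ for expectation over the second part alone, and set

$$\Delta_j=\varepsilon_j-\tilde\varepsilon_j,\qquad \Delta_j'=E_*Z_{jl},\qquad Q=(\mathbf X_j^\top\Gamma\mathbf X_{j'})_{j,j'\in J}.$$

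Let $\mathcal E_j$ be the event on which

$$|\Delta_j|\le\lambda^{1/2}\sigma,\qquad |\Delta_j-\Delta_j'|\le n^{-8},\qquad Q_{jj}\le C\lambda\sigma^2.$$

By (3.1), $\Delta_j=(\alpha-\tilde\alpha)^\top\mathbf X_j+r_j$. So $\mathcal E_j$ depends only on innovations of the third part before time $j$. Lemmas 4 and 5 give

$$|\alpha-\tilde\alpha|\le C\lambda^{1/4}\sigma,\qquad \|\Gamma\|_F\le(\|\Gamma\|\operatorname{tr}\Gamma)^{1/2}\le C\lambda\sigma^2q^{-1/2}.$$

Both $\lambda$ and $q$ grow at least like powers of $n$. Hence Lemma 5 and (3.2), with large $r$, show that $P(\mathcal E_j^c)=o(1/n)$ if $C$ is large.

Next, summing over $u$ in the third part,

$$\Big\|\sum_j\mathbf X_j\mathbf X_j^\top\Big\|\le\sup_\omega\Big|\sum_uX_ue^{iu\omega}\Big|^2.$$

By (3.2) and (1.3), this is at most $n\lambda$ with probability tending to one. We may therefore assume that all $\mathcal E_j$ occur and that

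$$\|Q\|\le C\lambda^2.\tag{4.2}$$

Put $W_j(t)=e^{-it\Delta_j}\sum_kw_kP_{jk}(t)$. Then

$$\hat\phi(t)-\phi(t)=H(t)+t\phi(t)V(t),\tag{4.3}$$

with

$$H(t)=\frac1N\sum_j(e^{it\varepsilon_j}-\phi(t))W_j(t),\qquad V(t)=\frac1N\sum_j\frac{W_j(t)-1}t.$$

Since $W_j(0)=1$, the function $V$ is entire. We bound $W_j$ and $V$ on the rectangle

$$|\operatorname{Re}t|\le2T,\qquad |\operatorname{Im}t|\le R,\qquad\text{where } R=(\lambda^{1/2}\sigma)^{-1}.$$

Note that $\lambda\le R\le T$. Below, $\Lambda$ stands for quantities of the form $\exp(CT^2\sigma^2)$. These absorb constants because $T\sigma\ge1$.

*Second moments of $W_j$.* Let $m_j=1+it\Delta_j'/\lambda$. On $\mathcal E_j$ we have $|e^{-it\Delta_j}|\le e$ and

$$E_*|1+itZ_{jl}/\lambda|^2=|m_j|^2+|t|^2Q_{jj}/\lambda^2\le1+CT^2\sigma^2/\lambda.\tag{4.4}$$

The product $P_{jk}$ has at most $2\lambda$ independent factors, so $E_*|W_j(t)|^2\le\Lambda$. Cauchy's formula on circles of radius $R$ gives $E_*|W_j'(t)|^2\le\Lambda$ for real $|t|\le T$.

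*The mean of $V$.* We have $E_*P_{jk}=m_j^k$, and $|m_j|\le1+o(1)$ by (4.4). Truncating (4.1) at $k=2\lambda$ and normalizing the weights thus causes an error $O(e^{-c\lambda})$. It follows that

$$E_*W_j(t)=e^{it(\Delta_j'-\Delta_j)}+O(e^{-c\lambda})=1+O(n^{-7}).$$

So $|E_*V(t)|\le Cn^{-7}$ for $|t|\ge1$. The maximum principle extends this to $|t|<1$.

*The variance of $V$.* With $x=|t|^2/\lambda^2$,

$$\operatorname{Cov}_*(P_{jk},P_{j'k})=(m_j\bar m_{j'}+xQ_{jj'})^k-(m_j\bar m_{j'})^k=\sum_{r=1}^k\binom kr x^rQ_{jj'}^r(m_j\bar m_{j'})^{k-r}.$$

The matrix $Q$ is nonnegative definite. By Schur's inequality for entrywise products, the matrix with entries $Q_{jj'}^r$ has norm at most $\|Q\|\,\bar Q^{r-1}$, where $\bar Q=\max_jQ_{jj}$. Also $|e^{-it\Delta_j}m_j^{k-r}|^2\le\Lambda$. Using (4.2), we get

$$\operatorname{Var}_*\Big(\frac1N\sum_je^{-it\Delta_j}P_{jk}\Big)\le\frac\Lambda N\,\|Q\|\,kx(1+x\bar Q)^k\le\frac{\Lambda\lambda|t|^2}n.$$

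Average over $k$ by Minkowski's inequality, add the bound for the mean, and apply Cauchy's formula again. For real $|t|\le T$ this gives

$$E_*|V(t)|^2\le\frac{\Lambda\lambda}n,\qquad E_*|V'(t)|^2\le\frac{\Lambda\lambda}{nR^2}.\tag{4.5}$$

*Conclusion.* We use Plancherel's identity and Carlson's inequality. The latter states that a function $u$ with Fourier transform $U$ satisfies $\|u\|_1^2\le C\|U\|_2\|U'\|_2$.

Multiply the $j$-th summand of $H$ by the indicator of $\mathcal E_j$. With probability tending to one this changes nothing. Given the second part, the modified summands and their derivatives in $t$ are martingale differences. Hence $E|H(t)|^2+E|H'(t)|^2\le\Lambda/n$ for $|t|\le T$. The inverse transform of $\kappa(t/T)H(t)$ therefore has norm $O_p((\Lambda T/n)^{1/2})$ in both $L_1$ and $L_2$.

Let $u$ be the inverse transform of $\kappa(t/T)V(t)$. By (4.5),

$$E_*\|u\|_1^2\le\frac{\Lambda T\lambda}{nR}\le\frac{\Lambda T}n.$$

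Up to a factor of modulus one, the second term in (4.3) contributes $f_**u'$ to the estimator. As $f_*$ is $L_p$-Lipschitz, $\|f_**u'\|_p\le B\|u\|_1$.

Finally, $\kappa(t/T)\phi(t)$ is the transform of $f_*$ smoothed with bandwidth $1/T$. The kernel decreases rapidly, and all its moments of positive order vanish. By Taylor's formula the smoothing error is $O(T^{-s})$ in $L_p$. □

**THEOREM 3.** *Let $p\in\{1,2\}$ and $s\ge1$.*

(a) *If $q\asymp n^\beta$ with $0<\beta<1$, the minimax rate in the centered model is (1.2). This is also the minimax rate for $f^\circ$ in the full model.*

(b) *If $1\le q\le n^{1-\delta}$, the minimax rate for $f$ in the full model is (1.1).*

PROOF. The lower bounds are in Theorem 1. For the upper bounds we apply Theorem 2, decreasing $\delta$ if necessary.

If $\beta\le\beta_s$, enlarge $q$ to the order $n^{\beta_s}$ and take $T=1/\sigma\asymp n^{1/(2s+1)}$. If $\beta>\beta_s$, take $T=c(\log n)^{1/2}/\sigma$. The ratio of the second to the first term in Theorem 2 is then $(T^{2s+1}/n)^{1/2}n^{C_1c^2}$. It tends to zero for small $c$. This proves (a).

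For (b), construct $\hat f$ with the order $q'=\max(q,\lceil n^{\beta_s}\rceil)$ and $T=(n/q')^{1/2}$. Then

$$\|\hat f-f^\circ\|_p=O_p(n^{-s/(2s+1)}+\sigma^s).$$

We have $\mu=F(S)(0)\,EX_0$. Estimate it by $\hat\mu=F(\tilde S)(0)\,\bar X$, where $\tilde S$ is now computed with the original order $q$. The numbers $F(U)(0)$ are positive, so (3.4) and (3.3) give

$$|F(\tilde S)(0)-F(S)(0)|\le C\big(|\tilde S(0)-S(0)|+\|\tilde S-S\|_2\big)=O_p(\sigma).$$

Thus $\hat\mu-\mu=O_p(\sigma)$. The result follows from

$$\|\hat f(\cdot-\hat\mu)-f\|_p\le\|\hat f-f^\circ\|_p+B|\hat\mu-\mu|.\qquad\square$$

**REMARK 1.** Part (a) does not cover orders that exceed $n^{\beta_s}$ by an unbounded factor $n^{o(1)}$. There our bounds determine the rate only within a factor $(\log n)^{s/2}$. The estimators use $s$, $B$ and the bound $q$ on the order.

## 5. Densities of smoothness less than one

Formula (1.2) does not extend to $s<1$. A sufficiently rough density carries information about the coefficients that the autocovariances miss.

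**THEOREM 4.** *Let $p=2$, $1/2<s<1$ and $q\asymp n^\beta$ with $0<\beta<1/2$. Put $r_n=n^{-s/(2s+1)}+(q/n)^{1/2}$. In the centered model, $r_n(\log n)^{-1/2}$ is a lower rate and $r_n(\log n)^{3/2}$ is an upper rate.*

The lower bound is contained in Theorem 1. For the upper bound we return to the original observations. Let $\phi$ be the characteristic function of $f$. The smoothness condition gives $\int_{|t|>x}|\phi|^2\le Cx^{-2s}$. Since $s>1/2$, it follows that $\|\phi\|_1\le C$, and hence $\|f\|_\infty\le C$.

Put $T=n^{1/(2s+1)}$, $N=n-L$ and $\eta_n^2=(T+L)n^{-1}\log n$. Let $\|\cdot\|_T$ be the norm of $L_2[-T,T]$. For $a,v\in\mathbb R^L$ define

$$\hat\psi_a(t)=\frac1N\sum_{j=L+1}^ne^{it(X_j+a^\top\mathbf X_j)},\qquad \hat\chi(v)=\frac1N\sum_{j=L+1}^ne^{iv^\top\mathbf X_j}.$$

The next two lemmas show that a wrong filter shrinks the characteristic function of the residuals, and that the amount of shrinkage controls the error.

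**LEMMA 6.** *Under the assumptions of Theorem 4, with probability tending to one,*

$$\sup_{|u|\le2\sigma\log n}\big\|\hat\psi_{\alpha+u}(t)-\phi(t)\hat\chi(tu)\big\|_T\le C\eta_n.$$

PROOF. The terms $r_j$ in (3.1) can be dropped. The function inside the norm then becomes

$$D_u(t)=\frac1N\sum_j(e^{it\varepsilon_j}-\phi(t))e^{itu^\top\mathbf X_j}.$$

With probability tending to one, $\max_j|\varepsilon_j|\le2\log n$. By (3.2) and $\beta<1/2$, we may also assume $|u^\top\mathbf X_j|\le1$ for all $j$ and all $u$ in question.

For $|x|\le3\log n$, the function $t\mapsto e^{itx}$ differs negligibly on $[-T,T]$ from its Taylor polynomial of degree $m=\lceil10T\log n\rceil$. The mass of $f$ outside $[-2\log n,2\log n]$ is at most $Bn^{-2}$. So every $D_u$ is within $1/n$ of the space of complex polynomials of degree at most $m$.

It therefore suffices to bound $\operatorname{Re}\langle D_u,g\rangle$ for $g$ in a $1/2$-net of the unit sphere of that space, and for $u$ in an $n^{-10}$-net of its ball. There are at most $\exp(Cn\eta_n^2)$ such pairs.

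The function $x\mapsto\int_{-T}^Te^{itx}\bar g(t)\,dt$ is bounded by $(2T)^{1/2}$ and has squared $L_2$-norm $2\pi$. As $f$ is bounded, $\operatorname{Re}\langle D_u,g\rangle$ is an average of martingale differences bounded by $CT^{1/2}$, with bounded conditional variances. By the inequality of Freedman (1975), it exceeds $x$ with probability at most

$$\exp\big(-cnx^2/(1+T^{1/2}x)\big).$$

Our assumptions imply $T\eta_n^2\to0$. Take $x=C\eta_n$ with $C$ large. □

**LEMMA 7.** *Under the assumptions of Theorem 4, with probability tending to one,*

$$|1-\hat\chi(v)|\le C(1-|\hat\chi(v)|)+C\eta_n^2\qquad\text{for all }|v|\le n.$$

PROOF. Put $m(v)=\min(1,|v|^2)$. By (3.2), the average of the $\mathbf X_j$ has squared norm $O_p(L/n)$. The average of the $\mathbf X_j\mathbf X_j^\top$ differs from its expectation by $O_p(Ln^{-1/2})=o_p(1)$ in Frobenius norm. A Taylor expansion thus gives, with probability tending to one,

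$$|1-\hat\chi(v)|\le Cm(v)+\eta_n^2\qquad\text{for all }v.$$

It remains to show that $1-|\hat\chi(v)|\ge cm(v)-1/n$ for $|v|\le n$.

The difference of two innovations has bounded density and bounded variance. Hence

$$1-|\phi(x)|^2=E[1-\cos x(\varepsilon_1-\varepsilon_2)]\ge c\min(1,x^2).$$

The variable $v^\top\mathbf X_j$ is a linear form in the innovations whose coefficient vector has norm at least $|v|/B$. It follows that $|Ee^{iv^\top\mathbf X_j}|\le e^{-cm(v)}$.

Let $h=L+q$ and $\zeta_j=|e^{iv^\top\mathbf X_j}-e^{iv^\top\mathbf X_{j+h}}|^2$. The two exponentials are independent, so $E\zeta_j\ge cm(v)$. By (3.2), $E\zeta_j^2\le Cm(v)^2$. Numbers $z,z'$ of modulus one satisfy $2-|z+z'|\ge|z-z'|^2/4$. Therefore

$$1-|\hat\chi(v)|\ge\frac1{8N}\sum_{j=L+1}^{n-h}\zeta_j.$$

The $\zeta_j$ are independent within each residue class modulo $2h$. An average of $k$ independent copies of a nonnegative variable $\zeta$ falls below $E\zeta/2$ with probability at most $\exp(-k(E\zeta)^2/(8E\zeta^2))$. Thus $1-|\hat\chi(v)|\ge cm(v)$ except with probability at most $2he^{-cn/L}$.

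An $n^{-10}$-net of $\{|v|\le n\}$ needs at most $e^{CL\log n}$ points, and $L^2\log n=o(n)$. A union bound and the Lipschitz continuity of $\hat\chi$ finish the proof. □

PROOF OF THEOREM 4. Let $\mathcal A$ be the closed ball of radius $\sigma\log n$ around $\tilde\alpha$. Lemma 4 and (3.3) give $|\tilde\alpha-\alpha|=O_p(\sigma)$. We may thus assume that $\alpha\in\mathcal A$ and that the conclusions of Lemmas 6 and 7 hold. Let $\hat a$ be a measurable minimizer over $\mathcal A$ of

$$\Psi(a)=\max_{a'\in\mathcal A}\big\|(|\hat\psi_{a'}|-|\hat\psi_a|)_+\big\|_T.$$

Since $|\hat\chi|\le1=\hat\chi(0)$, Lemma 6 gives $\Psi(\hat a)\le\Psi(\alpha)\le C\eta_n$. Take $a'=\alpha$ in $\Psi(\hat a)$ and apply Lemma 6 once more. With $\hat u=\hat a-\alpha$, we obtain

$$\big\|\phi(t)\big(1-|\hat\chi(t\hat u)|\big)\big\|_T\le C\eta_n.$$

Lemmas 7 and 6 now yield $\|\hat\psi_{\hat a}-\phi\|_T\le C\eta_n$. The inverse Fourier transform of $\hat\psi_{\hat a}\mathbf 1_{[-T,T]}$ therefore has $L_2$-error at most

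$$C(\eta_n+T^{-s})\le Cr_n(\log n)^{3/2}.\qquad\square$$

**REMARK 2.** Consider the centered model with $p=2$, $s>1/2$ and $q\asymp n^\beta$, $0<\beta<1$. By Theorems 1, 3 and 4, the rate for observed innovations is attainable up to logarithmic factors if and only if

$$\beta\le\frac{\max(1,\,2s-1)}{2s+1}.$$

The right-hand side has its unique minimum $1/3$ at $s=1$. Among these classes, the Lipschitz class considered by Schick and Wefelmeyer (2004) is thus the one that tolerates the fewest unknown coefficients.
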